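# A √n dimension barrier for adjusted treatment coefficients in randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias corrections allow least squares adjustment in a randomized experiment to use far more than $\sqrt n$ covariates. We ask which other regressions share this property. We consider regression on treatment and $p$ covariates, without interactions, under an analytic, strictly convex loss. The estimand is the usual design-based one: the treatment coefficient of the same regression fitted to all potential outcomes of the $n$ units. We assume diffuse leverage, which entails $p=o(n/\log n)$, and allow any population of independent units with a bounded fit, including fixed populations.

The uncorrected estimator then has error $O_P(n^{-1/2}+p/n)$. Unless the loss is of least squares or Poisson type, no estimator under any experimental design improves this rate in the worst case, so $\sqrt n$-consistency requires $p=O(\sqrt n)$. The lower bound holds for every diffuse covariate matrix when the link is canonical or the arms are unequal, and for a class of stratified covariate matrices otherwise. Its cause is that the unobservable joint law of the two potential outcomes shifts the estimand by order $p/n$. For logistic regression, under one further boundedness condition, we give a confidence interval that is asymptotically valid throughout this range of $p$. When $p\gg\sqrt n$ and the logistic model is correct, its length is optimal up to $o_P(p/n)$.

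## 1 Introduction

A common analysis of a randomized experiment regresses the outcome on treatment and covariates and reports the treatment coefficient. With a binary outcome and the logistic link, this is the adjusted log odds ratio. The design-based approach of Neyman (1923) interprets this coefficient without assuming the model. It estimates the coefficient that the same regression would return if both potential outcomes of every unit were available. For a fixed number $p$ of covariates, the estimator is asymptotically normal about this target and sandwich standard errors are conservative (Abadie et al., 2020; Xu, 2021; Qu, Du and Li, 2024).

When $p$ grows, a bias of order $p/n$ appears, and it overtakes the standard error once $p\gg\sqrt n$. For least squares, this barrier has been broken. Up to logarithms, Lei and Ding (2021) reach $p=o(n^{2/3})$ and Chiang, Matsushita and Otsu (2023) reach $p=o(n^{3/4})$. Lu, Yang and Wang (2025) allow $p$ proportional to $n$.

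Song (2025) proposes a systematic program: expand the estimation error, compute the design expectation of each term, and subtract a sample analog. That program rests on a structural fact, recorded in Song's Proposition 1. Each design expectation involves the outcomes of one arm only, so the experiment carries information about it.

Under i.i.d. sampling, the $\sqrt n$ barrier can be broken for general smooth Z-estimators (Lin et al., 2024). One might therefore expect design-based corrections to extend to general regressions. We show that they do not. For other losses, the first design expectation already contains products of the two potential outcomes of the same unit. In Neyman's theory such products affect only the variance. With many covariates, they limit how well the estimand can be learned.

### 1.1 Contributions

The results below concern regressions without interactions. They assume diffuse leverage, a regular loss and a bounded fit (Section 4.1).

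1. *Design-based expansion* (Theorem 2). The uncorrected estimator has error $O_P(n^{-1/2}+p/n)$. If the influence weights are bounded, we also identify the term of order $p/n$.

2. *A lower bound for all designs and estimators* (Theorem 3). For $p\gg\sqrt n$ and bounded influence weights, the data leave the estimand undetermined over a range of explicit width $\Gamma_n$. For balanced logistic regression with outcomes in $[0,1]$, a lower bound of order $p/n$ holds with no leverage condition (Proposition 1).

3. *Classification of losses* (Theorem 4 and Corollary 5). Least squares and Poisson regression, applied to a transformed outcome, are the only losses that escape the barrier for all covariate matrices. For every other loss the optimal rate is $n^{-1/2}+p/n$. This holds for each covariate matrix if the link is canonical or the arms are unequal, and for suitably stratified ones otherwise.

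4. *Optimal intervals for the adjusted odds ratio* (Theorem 6). With binary outcomes and bounded influence weights, we construct an interval that is asymptotically valid without a correct model. If the model is correct and $p\gg\sqrt n$, its length matches the lower bound up to $o_P(p/n)$.

### 1.2 Related work

Freedman (2008a,b) examined linear and logistic adjustment under randomization, and Lin (2013) answered the linear critique. The high-dimensional design-based papers above concern the average treatment effect, which our lower bounds do not affect. The general Z-estimation theory of Xu (2021) and Qu, Du and Li (2024) keeps the dimension fixed. We know of no earlier dimension-dependent lower bound for their estimands.

In sampling models, bias from many nuisance parameters goes back to Neyman and Scott (1948) and Portnoy (1988). The algebraic form of our second-order term is classical (Mammen, 1989; Cordeiro and McCullagh, 1991). Under i.i.d. sampling this bias is removable. The jackknife reaches $p\approx n^{2/3}$ (Lin et al., 2024), and higher-order corrections reach $p=o(n/\log^2n)$ for linear projection parameters (Chang and Kuchibhotla, 2026).

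Gail, Wieand and Piantadosi (1984) showed that linear and exponential regression are the models whose treatment coefficient is unchanged when covariates are omitted. Theorem 4 arrives at the same two families from a different property, estimability, and within a general class of losses.

Our interval uses two known ideas. Fréchet–Hoeffding bounds were applied to Neyman's variance by Robins (1988) and Aronow, Green and Lee (2014). Additive bounds that remain valid under misspecification are used by Ji, Lei and Spector (2023). We apply both to a bias term. The lower bounds use Le Cam's two-point method.

## 2 Setup and background

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Products of vectors are entrywise. Constants in $\lesssim$ and $\asymp$ depend only on the treated fraction, the loss and the constants in the assumptions.

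### 2.1 The experiment

Unit $i\in[n]$ has potential outcomes $y_i=(y_i^{(1)},y_i^{(0)})$, with entries in a Borel set $\mathcal Y\subseteq\mathbb R$. A *cell* is a pair $l=(i,\alpha)$ with $\alpha\in\{0,1\}$, and $y_l=y_i^{(\alpha)}$. We call the array of all $2n$ values the *table*.

Fix $\rho_1\in(0,1)$ and put $\rho_0=1-\rho_1$. Complete randomization treats a uniformly random set of $\rho_1n$ units, where $\rho_1n$ is an integer. Let $T_i$ be the treatment indicator, $t_i=T_i-\rho_1$, and $Y_i=y_i^{(T_i)}$.

The covariate matrix $X\in\mathbb R^{n\times p}$ is deterministic, with $p\ge1$ and $\operatorname{rank}[\mathbf 1,X]=p+1$. Let $H$ be the projection onto the columns of $[\mathbf 1,X]$, and let $h=\max_iH_{ii}\ge(p+1)/n$.

### 2.2 Regression adjustment with a general loss

Let $\ell(y,\eta)$ be a loss with score $\psi=\partial_\eta\ell$. Primes denote derivatives in $\eta$. The space of linear predictors is

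$$\mathcal M=\{\eta\in\mathbb R^{2n}:\ \eta_{i\alpha}=a_i+\alpha\tau,\ Ha=a,\ \tau\in\mathbb R\},$$

and $\tau(\eta)$ denotes the treatment coefficient of $\eta\in\mathcal M$. The population fit and the sample fit are

$$\eta^*=\arg\min_{\eta\in\mathcal M}\sum_{i,\alpha}\rho_\alpha\,\ell(y_i^{(\alpha)},\eta_{i\alpha}),\qquad \hat\eta=\arg\min_{\eta\in\mathcal M}\sum_i\ell(Y_i,\eta_{iT_i}).$$

The estimand is $\tau^*=\tau(\eta^*)$, as in Qu, Du and Li (2024), and the uncorrected estimator is $\hat\tau=\tau(\hat\eta)$. A fit without a unique minimizer is set to zero. For least squares, $\tau^*$ is the average treatment effect. The logistic loss has $\psi=\mu(\eta)-y$, where $\mu(\eta)=1/(1+e^{-\eta})$.

### 2.3 Populations and designs

To state upper and lower bounds over one class, we let the table have any law under which the units are independent. Complete randomization is independent of the table. **A fixed table is the degenerate case, and the estimand is always $\tau^*$ of the realized table.**

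The *reference fit* $\eta^\circ\in\mathcal M$ is defined by

$$\bigl(\rho_\alpha\,\mathbb E\,\psi(y_l,\eta_l^\circ)\bigr)_l\ \perp\ \mathcal M .\tag{1}$$

It depends only on the marginal laws of the cells. For a fixed table, $\eta^\circ=\eta^*$.

Our upper bounds use complete randomization. In the lower bounds, a *design* is any rule that reveals at most one cell of each unit. It may be randomized, covariate-dependent and sequential.

**Lemma 2.1.** *Under any design, the law of the data depends only on the marginal laws of the cells.*

*Proof.* Reveal the cells one at a time. Each new cell is selected using past data and external randomness, and it belongs to a unit not yet observed. By independence, its conditional law is its marginal law. ∎

## 3 Method: Bounding the cross-world term

### 3.1 Motivation and intuition

In one case the obstruction can be seen exactly.

**Proposition 1.** *Take the logistic loss, $\mathcal Y=[0,1]$ and $\rho_1=1/2$. Let $X$ be arbitrary, with $p/\sqrt n\to\infty$. For every design and estimator $\check\tau$, there is a fixed table with entries in $[1/6,5/6]$ on which $|\check\tau-\tau^*|\ge p/(13n)$ with probability at least $1/2-o(1)$.*

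*Proof.* For such tables the loss is coercive, so the population fit exists. Put

$$d_i=\mu(\eta^*_{i1})-\mu(\eta^*_{i0}),\qquad q_i=\mu(\eta^*_{i1})+\mu(\eta^*_{i0})-1,\qquad \delta=\tanh(\tau^*/4).$$

The score equations say that $Hq=H(y^{(1)}+y^{(0)}-\mathbf 1)$ and that the mean of the $d_i$ is the average treatment effect $\Delta$. The identity $\tanh(\tau^*/2)=2d_i/(1+d_i^2-q_i^2)$ rearranges to

$$(\delta-d_i)(1-\delta d_i)=\delta q_i^2 .$$

If $\Delta>0$, then $\delta,d_i\in(0,1)$, so $\delta-d_i\ge\delta q_i^2$. Averaging and using $\|q\|\ge\|Hq\|$ gives

$$\tanh(\tau^*/4)\ \ge\ \Delta\Bigl(1+n^{-1}\|H(y^{(1)}+y^{(0)}-\mathbf 1)\|^2\Bigr).\tag{2}$$

Equality holds when $y^{(1)}+y^{(0)}=\mathbf 1$, because the score equations are then solved with $q=0$.

Let $e_i$ be independent random signs, and set $y_i^{(1)}=\frac23+\frac{e_i}6$ and $y_i^{(0)}=\frac13\pm\frac{e_i}6$. Put $\tau_0=4\operatorname{artanh}(1/3)$.

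With the minus sign, $\tau^*=\tau_0+O_P(n^{-1/2})$. With the plus sign, $\Delta=1/3$, and $\|He\|^2$ has mean $p+1$ and variance at most $2(p+1)$. The slope of $4\operatorname{artanh}$ is at least $9/2$ on $[1/3,1)$, so (2) gives $\tau^*\ge\tau_0+(1-o_P(1))\,p/(6n)$.

By Lemma 2.1, $\check\tau$ has the same law in both cases. It lies on one side of $\tau_0+p/(12n)$ with probability at least $1/2$, so it makes the stated error under one of the two laws. Averaging over that law yields a fixed table. ∎

In particular, no estimator is uniformly consistent in this setting when $p$ is proportional to $n$.

### 3.2 Design expectation of the second-order term

Write $\psi_l=\psi(y_l,\eta^\circ_l)$, and similarly $\psi_l'$ and $\psi_l''$. Define

$$w_l=\rho_\alpha\mathbb E\psi'_l,\qquad \kappa_l=\rho_\alpha\mathbb E\psi''_l,\qquad s_l=s_\alpha=2\alpha-1,\qquad W=\operatorname{diag}(w).$$

For any basis matrix $U$ of $\mathcal M$, put

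$$G=U(U^\top WU)^{-1}U^\top,\qquad v=Gs,\qquad Q=G\operatorname{diag}(v\kappa)\,G.\tag{3}$$

We call $v$ the *influence weights*. Theorem 2 shows that $\hat\tau-\tau^*$ is approximately $L+n^{-1}\sum_i\beta_i$, where

$$L=-\frac1n\sum_it_ig_i,\qquad g_i=v_{i1}\psi_{i1}-v_{i0}\psi_{i0},$$

$$\beta_i=\rho_1\rho_0\sum_{\alpha,\gamma\in\{0,1\}}s_\alpha s_\gamma\Bigl(v_{i\alpha}G_{i\alpha,i\gamma}\,\psi'_{i\alpha}\psi_{i\gamma}-\tfrac12Q_{i\alpha,i\gamma}\,\psi_{i\alpha}\psi_{i\gamma}\Bigr).\tag{4}$$

The sum of the $\beta_i$ plays the role of the expected degree-zero term in Song (2025). The terms of (4) with $\alpha\ne\gamma$ add up to $-k_i$, where $k_i$ is defined next.

**Definition 3.1 (Cross-world kernel and width).** Let

$$k_i(y_i)=\rho_1\rho_0\Bigl[G_{i1,i0}\bigl(v_{i1}\psi'_{i1}\psi_{i0}+v_{i0}\psi_{i1}\psi'_{i0}\bigr)-Q_{i1,i0}\,\psi_{i1}\psi_{i0}\Bigr].$$

Let $\operatorname{osc}(k_i)$ be the supremum minus the infimum of $\mathbb Ek_i$ over all couplings of the two marginals of unit $i$. The *cross-world width* is $\Gamma_n=n^{-1}\sum_i\operatorname{osc}(k_i)$.

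**Example 1 (Least squares).** Here $\psi'\equiv1$ and $Q=0$. Thus $k_i$ is additive in the two outcomes, and $\Gamma_n=0$.

**Example 2 (Logistic regression with binary outcomes).** Here $\beta_i$ is an affine function of $y_i$ plus $c_i\,y_i^{(1)}y_i^{(0)}$, where $c_i=\rho_1\rho_0Q_{i1,i0}$. With $\pi_l=\mathbb Ey_l$, the Fréchet–Hoeffding bounds give

$$\Gamma_n=\frac1n\sum_i|c_i|\min\{\pi_{i1},\pi_{i0},1-\pi_{i1},1-\pi_{i0}\}.\tag{5}$$

If $\pi_{i\alpha}=\pi_\alpha\in(0,1)$ for all $i$, Lemma C.1 shows that, for every $X$,

$$\Gamma_n=\frac pn\cdot\frac{2\rho_1\rho_0|\pi_1-\pi_0|\min\{\pi_1,\pi_0,1-\pi_1,1-\pi_0\}}{\{\rho_1\pi_1(1-\pi_1)+\rho_0\pi_0(1-\pi_0)\}^2}+O(1/n).$$

For $\rho_1=1/2$ and $(\pi_1,\pi_0)=(2/3,1/3)$, the leading term is $9p/(8n)$.

### 3.3 Estimating bounds from data

In the setting of Example 2, we bracket the unobserved product by affine functions. Let $\varepsilon_n=(h\log n)^{1/4}$ and $\Lambda(x)=\min\{1,\max\{0,x\}\}$. Put $\chi_i=\Lambda((\eta^\circ_{i0}-\eta^\circ_{i1})/\varepsilon_n)$ and

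$$\overline u_i=\chi_iy_i^{(1)}+(1-\chi_i)y_i^{(0)},\qquad \underline u_i=\Lambda\Bigl(\frac{\eta^\circ_{i1}+\eta^\circ_{i0}}{\varepsilon_n}\Bigr)\bigl(y_i^{(1)}+y_i^{(0)}-1\bigr).$$

Then $\underline u_i\le y_i^{(1)}y_i^{(0)}\le\overline u_i$. Define $\beta_i^+$ by replacing the product in $\beta_i$ with $\overline u_i$ if $c_i\ge0$, and with $\underline u_i$ otherwise. Define $\beta_i^-$ by the opposite choice. Both are affine in $y_i$, and $\beta_i^-\le\beta_i\le\beta_i^+$.

**Sample analogs.** Let $K$ be a known bound on $\|\eta^\circ\|_\infty$, and let $\tilde\eta$ be $\hat\eta$ clipped to $[-K,K]$. Since $w_l=\rho_\alpha\mu'(\eta_l^\circ)$ and $\kappa_l=\rho_\alpha\mu''(\eta_l^\circ)$, all coefficients above are functions of $\eta^\circ$ and $X$. A tilde denotes their evaluation at $\tilde\eta$.

Obtain $\hat B^\pm$ from $n^{-1}\sum_i\beta_i^\pm$ by evaluating the coefficients at $\tilde\eta$ and replacing $y_i^{(\alpha)}$ with $\mathbb I\{T_i=\alpha\}Y_i/\rho_\alpha$. Finally, let

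$$\hat\sigma^2=\frac1n\sum_i\tilde v_{iT_i}^2\{\mu(\tilde\eta_{iT_i})-Y_i\}^2 .$$

**Definition 3.2.** For $\theta\in(0,1)$, let $z$ be the $(1-\theta/2)$ standard normal quantile. The *cross-world interval* is

$$\mathcal I_n=\bigl[\hat\tau-\hat B^+-r_n,\ \hat\tau-\hat B^-+r_n\bigr],\qquad r_n=z\hat\sigma/\sqrt n+h\sqrt{\varepsilon_n}.$$

## 4 Main results

### 4.1 Assumptions

All asymptotic statements refer to arbitrary sequences of problems whose constants do not depend on $n$.

**Assumption 1 (Diffuse leverage).** $h\lesssim p/n$ and $h\log n\to0$.

This is the leverage condition of Song (2025). It gives $h\asymp p/n$.

**Assumption 2 (Regular loss).** The loss is measurable in $y$ and real-analytic in $\eta$. On every set $\mathcal Y\times[-R,R]$, the functions $\psi,\psi',\psi'',\psi'''$ are bounded and $\psi'$ is bounded below by a positive constant. For some $\eta$, the function $\psi(\cdot,\eta)$ takes both signs.

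This covers logistic and probit regression. With bounded outcomes, it also covers least squares, Poisson and pseudo-Huber regression.

**Assumption 3 (Bounded fit).** (a) The reference fit exists and $\|\eta^\circ\|_\infty\le K$. (b) $\|v\|_\infty\lesssim1$.

*Remark 4.1.* Up to a factor of order one, $v_{i\alpha}=\alpha-\bar a_i$. Here $\bar a$ is the least squares fit of $w_{i1}/(w_{i1}+w_{i0})\in(0,1)$ on $[\mathbf 1,X]$, with weights $w_{i1}+w_{i0}$. Part (b) asks that this fit be bounded. It follows from part (a) if $X$ consists of stratum indicators or if all units have the same marginals.

### 4.2 The barrier

**Theorem 2 (Expansion).** *Suppose that Assumptions 1, 2 and 3(a) hold.*

*(a) Both fits exist and are unique with probability tending to one, and*

$$\hat\tau-\tau^*=L+O_P(p/n)=O_P(n^{-1/2}+p/n).$$

*For fixed tables, put $\sigma_n^2=\rho_1\rho_0\,n^{-1}\sum_i(g_i-\bar g)^2$. If $p=o(\sqrt n)$ and $\liminf\sigma_n>0$, then $\sqrt n(\hat\tau-\tau^*)/\sigma_n\Rightarrow\mathcal N(0,1)$.*

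*(b) If Assumption 3(b) also holds, then*

$$\hat\tau-\tau^*=L+\frac1n\sum_i\beta_i+R_n,\tag{6}$$

$$\tau^*=\tau^{\rm marg}+\frac1n\sum_i\mathbb Ek_i-\frac1n\sum_l\rho_\alpha v_l\psi_l+R_n'.\tag{7}$$

*The number $\tau^{\rm marg}$ depends on the law only through the marginals of the cells. The last sum in (7), divided by $n$, has mean zero and variance $O(1/n)$. Both remainders are $O_P(\varepsilon_n^2h)+o_P(n^{-1/2})$.*

The proof is in Appendix B. Equation (7) gives the lower bound.

**Theorem 3 (Lower bound).** *Suppose that Assumptions 1–3 hold and $p/\sqrt n\to\infty$. Let $\mathcal C_n$ be the set of laws with independent units and the given cell marginals. Fix any design and any $\delta>0$.*

*(a) Every estimator $\check\tau$ satisfies*

$$\liminf_n\ \sup_{P\in\mathcal C_n}P\bigl(|\check\tau-\tau^*|\ge\Gamma_n/2-\delta p/n\bigr)\ge1/2 .$$

*(b) Suppose that an interval $\check{\mathcal I}$ covers $\tau^*$ with probability at least $1-\theta-o(1)$, uniformly over $\mathcal C_n$. Then its length is at least $\Gamma_n-\delta p/n$ with probability at least $1-2\theta-o(1)$.*

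*Proof.* All laws in $\mathcal C_n$ share $\eta^\circ$, $G$, $v$ and $Q$, so all satisfy Assumption 3. Choose $P^+$ and $P^-$ to maximize and minimize $n^{-1}\sum_i\mathbb Ek_i$ up to $o(p/n)$. By (7), $\tau^*=\tau^\pm+o_P(p/n)$ under $P^\pm$, where the numbers $\tau^\pm$ satisfy $\tau^+-\tau^-=\Gamma_n-o(p/n)$.

By Lemma 2.1, the data have the same law under $P^+$ and $P^-$. One of the two events $\{|\check\tau-\tau^\pm|\ge(\tau^+-\tau^-)/2\}$ has probability at least $1/2$, which proves (a). With probability at least $1-2\theta-o(1)$, the interval $\check{\mathcal I}$ comes within $\delta p/(3n)$ of both $\tau^+$ and $\tau^-$, which proves (b). ∎

It remains to determine when $\Gamma_n$ has order $p/n$. Call the loss *of least squares or Poisson type* if $\psi'(y,\eta)=ce^{\nu\eta}$ for constants $c>0$ and $\nu\in\mathbb R$. Equivalently, for some function $u$,

$$\psi=c\eta-u(y)\qquad\text{or}\qquad\psi=(c/\nu)e^{\nu\eta}-u(y).$$

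Call $X$ *split* if the units can be divided into two equal halves with $H_{ij}=0$ across halves. Indicators of an even number of equally sized strata are an example.

**Theorem 4 (Classification).** *Suppose that Assumptions 1 and 2 hold.*

*(a) If the loss is of least squares or Poisson type, then $\tau^*$ does not depend on $X$ whenever the fit exists. Under Assumption 3(a), it can be estimated with error $O_P(n^{-1/2})$.*

*(b) For every other loss, there are laws satisfying Assumption 3 and a constant $c_0>0$ with $\Gamma_n\ge c_0p/n-O(1/n)$, provided that at least one of the following holds:*

- *(i) $\rho_1\neq1/2$;*
- *(ii) the link is canonical, meaning that $\psi'$ does not depend on $y$;*
- *(iii) $X$ is split.*

The proof is in Appendix C.

**Corollary 5 (The $\sqrt n$ barrier).** *In the setting of Theorem 4(b), the optimal rate over laws satisfying Assumption 3(a) is $n^{-1/2}+p/n$. The uncorrected estimator attains it, and no design and estimator achieve error $o_P(n^{-1/2}+p/n)$ along all such sequences of laws. In particular, $\sqrt n$-consistent estimation is possible if and only if $p=O(\sqrt n)$.*

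*Proof.* The upper bound is Theorem 2(a). For the lower bound, pass to a subsequence on which $p/\sqrt n$ diverges or is bounded. In the first case, apply Theorems 3 and 4.

In the second case, make all $2n$ cells i.i.d., with a nondegenerate mean-zero score at some fixed $\eta$. Then $|v_l|\asymp1$ and $R'_n=o_P(n^{-1/2})$. Given the data, at least $n$ cells are unrevealed, and they remain independent with their original laws. Their contribution to (7) is a sum of bounded independent terms, divided by $n$, with variance of order $1/n$. By the Berry–Esseen inequality, it cannot be predicted to within $o_P(n^{-1/2})$. ∎

*Remark 4.2 (Fixed tables).* By averaging, the estimation lower bounds also hold for some fixed table whose population fit exists. If $p=o(n^{2/3})$, Lemma B.2(a) shows that this table can be chosen with $\|\eta^*\|_\infty\le K+1$.

### 4.3 Optimal intervals for the adjusted odds ratio

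**Theorem 6.** *Take the logistic loss with binary outcomes. Suppose that Assumptions 1 and 3 hold, with $K$ known.*

*(a) $\liminf_nP(\tau^*\in\mathcal I_n)\ge1-\theta$, and $|\mathcal I_n|=O_P(n^{-1/2}+p/n)$.*

*(b) If the model is correct, meaning $\mathbb Ey_l=\mu(\eta_l^\circ)$ for every cell, then*

$$|\mathcal I_n|=\Gamma_n+2z\hat\sigma/\sqrt n+o_P(p/n).$$

*For $p/\sqrt n\to\infty$, this matches the lower bound of Theorem 3(b) up to $o_P(p/n)$.*

The proof is in Appendix D. Part (a) includes fixed tables, where the assignment is the only source of randomness.

**Discussion: Why do corrections fail?** A nonlinear loss converts the variance of each fitted value into bias. Under randomization, each such variance contains Neyman's unidentified cross term. Overestimating a variance is harmless for coverage, but overestimating a bias is not. The unknown term must therefore be bounded on both sides, which costs width $\Gamma_n$.

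## 5 Conclusion

Under diffuse leverage and a bounded fit, we determined the optimal rate for the design-based treatment coefficient in the cases listed in Theorem 4. Least squares and Poisson regression escape the $\sqrt n$ barrier because their estimands do not depend on the covariates. For the other losses, no correction of any degree improves the worst-case rate of the ordinary fit.

Several questions remain open. The upper bounds do not cover $p\gtrsim n/\log n$, and the sharp interval is specific to logistic regression. Quantile and Cox regression fall outside our class of losses. Fully interacted models are also outside the scope of the lower bounds, since their two arms share no fitted parameters.

---

# Supplementary Material

- **Appendix A** collects the probabilistic tools.
- **Appendix B** proves the expansion (Theorem 2).
- **Appendix C** proves the classification (Theorem 4).
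- **Appendix D** analyzes the interval (Theorem 6).

## A Concentration under complete randomization

We use two published results.

- *Matrix Bernstein inequality* (Tropp, 2012). Let $S_i$ be independent, centered, symmetric $d\times d$ matrices with $\|S_i\|\le R$ and $\|\sum_i\mathbb ES_i^2\|\le V$. Then $P(\|\sum_iS_i\|\ge x)\le2d\exp\{-x^2/(2V+2Rx/3)\}$.
- *Finite-population central limit theorem* (Hájek, 1960). For deterministic $g_i$, the standardized sum $\sum_it_ig_i$ is asymptotically normal if $\max_i(g_i-\bar g)^2/\sum_i(g_i-\bar g)^2\to0$. Its variance is $\frac n{n-1}\rho_1\rho_0\sum_i(g_i-\bar g)^2$.

Call $(\xi_i)$ a *noise array* if each $\xi_i$ is a function of $(T_i,y_i)$ with $\mathbb E\xi_i=0$ and $|\xi_i|\lesssim1$.

**Lemma A.1.** *Let $\xi$ and $\zeta$ be noise arrays. For real numbers $u_i$ and $u_{ij}$, put*

$$S_1=\sum_iu_i\xi_i,\qquad S_2=\sum_{i\ne j}u_{ij}\zeta_i\xi_j,\qquad V_1=\sum_iu_i^2,\qquad V_2=\sum_{i\neq j}u_{ij}^2 .$$

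*(a) $\mathbb ES_1^2\lesssim V_1$, $\ \mathbb ES_1^4\lesssim V_1^2$, and $\mathbb ES_2^2\lesssim V_2$.*

*(b) With probability $1-O(n^{-3})$, $|S_1|\lesssim\sqrt{V_1\log n}$ and $|S_2|\lesssim\sqrt{V_2}\log n$.*

*(c) For deterministic symmetric $2n\times2n$ matrices $M_i$, with probability $1-O(n^{-3})$,*

$$\Bigl\|\sum_i\xi_iM_i\Bigr\|\lesssim\Bigl\|\sum_iM_i^2\Bigr\|^{1/2}\sqrt{\log n}+\max_i\|M_i\|\log n .$$

*Proof.* (a) The $t_i$ are exchangeable and sum to zero, and $t_i^2$ is affine in $t_i$. Hence $\mathbb Et_1t_2=O(1/n)$. The identities

$$(n-2)\mathbb Et_1t_2t_3=-2\mathbb Et_1^2t_2,\qquad (n-3)\mathbb Et_1t_2t_3t_4=-3\mathbb Et_1^2t_2t_3$$

then show that the third and fourth mixed moments are $O(n^{-2})$.

Given $T$, the units are independent. The conditional mean of a bounded function of unit $i$ is affine in $t_i$, and is a multiple of $t_i$ if the function is centered. So $\mathbb E\zeta_i\xi_j\zeta_{i'}\xi_{j'}$ is $O(1)$, $O(1/n)$ or $O(1/n^2)$ according as the two pairs share two, one or no indices.

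The matrix of these moments has bounded absolute row sums, which gives $\mathbb ES_2^2\lesssim V_2$. Applying this bound to the off-diagonal part of $S_1^2$ gives the fourth moment of $S_1$, and hence the second.

(b) First let the $T_i$ be independent Bernoulli$(\rho_1)$. Hoeffding's inequality gives $\|S_1\|_{L^q}\lesssim\sqrt{qV_1}$ for $q\ge2$.

For $S_2$ we use the standard decoupling by a uniformly random set $A\subseteq[n]$:

$$S_2=4\,\mathbb E_A\sum_{i\in A}\zeta_iZ_i,\qquad Z_i=\sum_{j\notin A}u_{ij}\xi_j .$$

For fixed $A$, condition on the units outside $A$. The inner sum has $L^q$ norm at most $C\sqrt q\,(\sum_i\|Z_i\|_{L^q}^2)^{1/2}\lesssim q\sqrt{V_2}$. Taking $q\asymp\log n$ gives both bounds with failure probability $O(n^{-4})$.

Complete randomization is the Bernoulli design conditioned on its most likely total, an event of probability at least $1/(n+1)$. This proves (b).

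(c) Apply the matrix Bernstein inequality under the Bernoulli design, and condition in the same way. ∎

Sums over cells reduce to these bounds by treating each arm, or pair of arms, separately.

## B Deferred proof of Theorem 2

### B.1 Helper lemmas

**Lemma B.1.** *Suppose that $w_l\asymp1$ for all $l$. Then*

$$\|G\|\lesssim1,\qquad |G_{lm}|\lesssim h,\qquad \sum_mG_{lm}^2\lesssim h,\qquad \|v\|^2\asymp n .$$

*For all $e\in\mathbb R^{2n}$ and $b\in\mathcal M$,*

$$\|b\|_\infty^2\le6h\|b\|^2,\qquad\langle e,b\rangle=\langle WGe,b\rangle,\qquad n\tau(b)=\langle Wv,b\rangle .\tag{8}$$

*Proof.* If $b_{i\alpha}=a_i+\alpha\tau$, then $a_i^2\le h\|b\|^2$ and $n\tau^2\le2\|b\|^2$. This gives the first part of (8), so the projection $\Pi$ onto $\mathcal M$ has diagonal entries at most $6h$. The bounds on $G$ follow from $0\preceq G\preceq C\Pi$.

The two identities follow from $GWb=b$ and $\langle s,b\rangle=n\tau(b)$. Finally, $\|v\|\lesssim\|s\|$, and taking $b_{i\alpha}=\alpha$ in the last identity gives $\|v\|\gtrsim\sqrt n$. ∎

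We treat the two fits together. Let $f_l=\omega_l\,\ell(y_l,\cdot)$, where $\omega_l=\rho_\alpha$ for the population fit and $\omega_l=\mathbb I\{T_i=\alpha\}$ for the sample fit. With derivatives evaluated at $\eta_l^\circ$, put

$$\xi_l=f_l'-\mathbb Ef_l',\qquad\zeta_l=f_l''-w_l .$$

In both cases $\mathbb Ef'\perp\mathcal M$ by (1), $\mathbb Ef_l''=w_l$, and $\mathbb Ef_l'''=\kappa_l$.

**Lemma B.2.** *Suppose that Assumptions 1, 2 and 3(a) hold.*

*(a) With probability tending to one, $\sum_lf_l$ has a unique minimizer $\eta$ on $\mathcal M$, and*

$$\tau(\eta)=\tau(\eta^\circ)-\langle v,\xi\rangle/n+O_P(h),\qquad \sum_l\min\{1,(\eta_l-\eta^\circ_l)^2\}=O_P(nh).$$

*If $nh^3\to0$, then also $\|\eta-\eta^\circ\|_\infty=o_P(1)$.*

*(b) Under Assumption 3(b), the $O_P(h)$ term equals $B/n+O_P(\varepsilon_n^2h)+o_P(n^{-1/2})$, where*

$$B=\sum_i\sum_{\alpha,\gamma}\Bigl(v_{i\alpha}G_{i\alpha,i\gamma}\,\mathbb E\zeta_{i\alpha}\xi_{i\gamma}-\tfrac12Q_{i\alpha,i\gamma}\,\mathbb E\xi_{i\alpha}\xi_{i\gamma}\Bigr).$$

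*Proof.* The proof has three steps. It does not require the minimizer to be close to $\eta^\circ$ in every coordinate.

**Step 1. The gradient at the linearized fit.** Let $D=-G\xi$. Lemmas A.1 and B.1 give

$$\mathbb ED_l^4\lesssim h^2,\qquad \|D\|_\infty=O_P(\sqrt{h\log n}).$$

We work on the event $\|D\|_\infty\le1$. By Taylor's theorem,

$$f_l'(\eta_l^\circ+D_l)=(\mathbb Ef_l'+\xi_l+w_lD_l)+\zeta_lD_l+O(D_l^2).$$

The vector in parentheses is orthogonal to $\mathcal M$ by (1) and (8). Write $\zeta_lD_l=e^\circ_l+O(h)$, where $e_l^\circ=-\zeta_l\sum_mG_{lm}\xi_m$ and the sum omits the two cells of the unit containing $l$.

By (8), we may replace $e^\circ$ with $WGe^\circ$ in inner products with $\mathcal M$. Thus, for all $b\in\mathcal M$,

$$\sum_lf_l'(\eta_l^\circ+D_l)\,b_l=\langle e,b\rangle,\qquad e_l=(WGe^\circ)_l+O(h+D_l^2).$$

Each coordinate $(Ge^\circ)_j$ is an off-diagonal quadratic form whose squared coefficients sum to at most $\sum_{l,m}G_{jl}^2G_{lm}^2\lesssim h^2$. Lemma A.1 therefore yields

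$$\|e\|_\infty=O_P(h\log n)=o_P(1),\qquad\|e\|^2=O_P(nh^2).$$

**Step 2. Localization by convexity.** For $b\in\mathcal M$, define $\varphi(x)=\min(x^2,|x|)$, $\Phi(b)=\sum_l\varphi(b_l)$, and

$$\mathcal E(b)=\sum_lb_l\bigl\{f_l'(\eta^\circ_l+D_l+b_l)-f_l'(\eta_l^\circ+D_l)\bigr\}.$$

We claim that $\mathcal E\gtrsim\Phi$ on $\mathcal M$ with probability tending to one. Every summand is nonnegative, and by Assumption 2 it is at least $c\varphi(b_l)$ when $\omega_l>0$. This settles the claim for the population fit.

For the sample fit, let $u=(I-H)t$. Lemma A.1 gives $\|Ht\|_\infty=o_P(1)$, so with probability tending to one, $\|u\|_\infty\le2$ and $u^\top T\gtrsim n$. Since $\sum_iu_ib_{iT_i}=\tau(b)\,u^\top T$, we obtain

$$|\tau(b)|\lesssim\frac1n\sum_i|b_{iT_i}| .$$

The function $\varphi$ is within constant factors of the convex Huber function, so Jensen's inequality gives $n\varphi(\tau(b))\lesssim\sum_i\varphi(b_{iT_i})$. Each unobserved coordinate of $b$ differs from an observed one by $\pm\tau(b)$. This proves the claim, and it also shows that the objective is strictly convex on $\mathcal M$.

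Splitting coordinates according to whether $|b_l|\le1$ gives, for any vector $e$,

$$|\langle e,b\rangle|\le\|e\|\,\Phi(b)^{1/2}+\|e\|_\infty\Phi(b).\tag{9}$$

The derivative of the objective at $\eta^\circ+D+b$ in direction $b$ is $\mathcal E(b)+\langle e,b\rangle$. It is positive whenever $\Phi(b)>C\|e\|^2$. Hence a unique minimizer $\eta=\eta^\circ+D+b$ exists, and

$$\Phi(b)+\mathcal E(b)=O_P(nh^2).\tag{10}$$

Now $n\varphi(\tau(b))\lesssim\Phi(b)$ gives $\tau(b)=O_P(h)$, and (8) gives $\tau(D)=-\langle v,\xi\rangle/n$. The truncated squared distance in (a) is at most a constant times $\|D\|^2+\Phi(b)=O_P(nh)$.

Finally, $\|b\|_\infty^2\le6h\max(1,\|b\|_\infty)\Phi(b)$ by (8), so $\varphi(\|b\|_\infty)=O_P(nh^3)$. This proves (a).

**Step 3. The second-order term.** Since $v\in\mathcal M$, we have $\sum_lv_lf_l'(\eta_l)=0$. Expanding about $\eta^\circ$ and using (8),

$$0=n\tau(b)+\langle v\zeta,D\rangle+\langle v\zeta,b\rangle+\tfrac12\sum_lv_lf_l'''D_l^2+\sum_lv_lr_l .$$

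If $|b_l|\le1$, the remainder satisfies $|r_l|\lesssim|D_l|^3+|D_lb_l|+b_l^2$. Otherwise, $|r_l|$ is at most a constant times $|b_l|$ plus the $l$th summand of $\mathcal E(b)$. By (10) and Assumption 3(b),

$$\sum_l|v_lr_l|=O_P(nh^{3/2}).$$

The vector $WG(v\zeta)$ has Euclidean norm $O_P(\sqrt{nh})$ and maximum norm $o_P(1)$. Thus (8)–(10) give $\langle v\zeta,b\rangle=O_P(nh^{3/2})$.

Replacing $f_l'''$ by its mean $\kappa_l$ changes the fourth term by at most

$$\bigl\|G^{1/2}\operatorname{diag}\bigl(v(f'''-\kappa)\bigr)G^{1/2}\bigr\|\cdot\xi^\top G\xi=O_P(\sqrt{h\log n})\cdot O_P(nh).$$

Here Lemma A.1(c) is applied to the outer products $M_l$ of the columns of $G^{1/2}$, which satisfy $\|M_l\|\lesssim h$ and $\sum_lM_l^2\preceq ChG$. We also used $\xi^\top G\xi=D^\top WD$. Altogether,

$$n\tau(b)=(v\zeta)^\top G\xi-\tfrac12\xi^\top Q\xi+O_P(nh\varepsilon_n^2).$$

By Lemma A.1(a), the terms of these two forms that involve different units have $L^2$ norm at most $C(\|G\|_F+\|Q\|_F)\lesssim\sqrt{nh}$. The within-unit terms have total mean $B$. Their coefficients are $O(h)$, so they fluctuate by $O_P(h\sqrt n)$. Both errors are $o_P(\sqrt n)$, which proves (b). ∎

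### B.2 Completing the proof of Theorem 2

Use superscripts s and p for the sample and population fits. Then

$$\xi^{\rm s}_l=\xi_l^{\rm p}+s_\alpha t_i\psi_l,\qquad\zeta_l^{\rm s}=\zeta_l^{\rm p}+s_\alpha t_i\psi_l' .$$

Subtracting the two expansions in Lemma B.2(a) gives $\hat\tau-\tau^*=L+O_P(h)$. Since $\|v\|^2\lesssim n$, we have $L=O_P(n^{-1/2})$. By (8), $\max_i|g_i|\lesssim\sqrt{nh}=o(\sqrt n)$, so Hájek's theorem gives the normal limit. This proves (a).

Because $t_i$ is centered and independent of $y_i$, we have $B^{\rm s}-B^{\rm p}=\sum_i\mathbb E\beta_i$. The $\beta_i$ are independent and $O(h)$, so $\sum_i(\beta_i-\mathbb E\beta_i)=O_P(h\sqrt n)$. This gives (6).

In $B^{\rm p}$, the terms with $\alpha=\gamma$ depend only on marginals. Those with $\alpha\ne\gamma$ equal $\sum_i\mathbb Ek_i$ minus the same expression under independent couplings. Finally, $\langle v,\xi^{\rm p}\rangle=\sum_l\rho_\alpha v_l\psi_l$ by (1). This gives (7). ∎

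## C Deferred proof of Theorem 4

### C.1 The kernel in a homogeneous group

Given marginals $P_1,P_0$ and points $\eta_1,\eta_0$, write

$$\psi_\alpha=\psi(y^{(\alpha)},\eta_\alpha),\qquad w_\alpha=\rho_\alpha\mathbb E\psi'_\alpha,\qquad \kappa_\alpha=\rho_\alpha\mathbb E\psi''_\alpha,\qquad \bar w=w_1+w_0,$$

and define

$$k=\frac{\rho_1\rho_0}{\bar w}\Bigl[\frac{\psi_1'\psi_0}{w_1}-\frac{\psi_1\psi_0'}{w_0}-\Bigl(\frac{\kappa_1}{w_1}-\frac{\kappa_0}{w_0}\Bigr)\frac{\psi_1\psi_0}{\bar w}\Bigr].$$

**Lemma C.1.** *Let the units form either one group or the two halves of a split $X$. Suppose that the marginals and the reference fit are constant within each group and arm, and do not depend on $n$. Then, for each group $A$ with kernel $k$,*

$$\sum_{i\in A}\operatorname{osc}(k_i)=c_A\operatorname{osc}(k)\sum_{i\in A}H_{ii}+O(1),\qquad c_A\asymp1 .$$

*With one group, $c_A=1$. In both cases Assumption 3 holds.*

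*Proof.* By (8), $v$ is $W$-orthogonal to $\mathcal M_0=\{b\in\mathcal M:\tau(b)=0\}$, and $\tau(v)=\langle Wv,v\rangle/n\asymp1$. The group indicators lie in the range of $H$. Hence, on $A$,

$$v_{i\alpha}=\tau(v)\,(\alpha-w_1/\bar w)=c_As_\alpha/w_\alpha,\qquad c_A=\tau(v)\,w_1w_0/\bar w .$$

With one group, the vector $s_\alpha/w_\alpha$ lies in $\mathcal M$ and satisfies the last identity in (8), so $c_A=1$.

The orthogonal decomposition of $\mathcal M$ gives $G=G_0+vv^\top/\langle Wv,v\rangle$. Here $(G_0)_{i\alpha,j\gamma}=H_{ij}/\bar w$ within a group, and $G_0$ vanishes across groups. On $A$, the matrix $Q_0=G_0\operatorname{diag}(v\kappa)G_0$ has entries

$$c_A\Bigl(\frac{\kappa_1}{w_1}-\frac{\kappa_0}{w_0}\Bigr)\frac{H_{ij}}{\bar w^2}.$$

Using $(G_0,Q_0)$ in Definition 3.1 gives exactly $c_AH_{ii}k$. The differences $G-G_0$ and $Q-Q_0$ have bounded rank and norm. Every $2n\times2n$ matrix $M$ satisfies

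$$\sum_{i,\alpha,\gamma}|M_{i\alpha,i\gamma}|\le2\|M\|_*,\tag{11}$$

so the total error is $O(1)$. ∎

### C.2 Completing the proof of Theorem 4

**Part (a).** The score equations include $\sum_i\psi(y_i^{(\alpha)},\eta^*_{i\alpha})=0$ for each arm. With $\bar u_\alpha=n^{-1}\sum_iu(y_i^{(\alpha)})$, they give

$$\tau^*=(\bar u_1-\bar u_0)/c\qquad\text{or}\qquad\tau^*=\nu^{-1}\log(\bar u_1/\bar u_0).$$

The function $u$ is bounded. In the second case, (1) and Assumption 3(a) keep $|\mathbb E\bar u_\alpha|$ away from zero. Substituting the observed arm means therefore gives error $O_P(n^{-1/2})$.

**Part (b).** For finitely supported marginals, let $k^\circ$ be $k$ with each factor $\psi_\alpha$ and $\psi_\alpha'$ centered. If $k^\circ\not\equiv0$ on the product of the supports, then for small $\epsilon>0$ the laws $(1\pm\epsilon k^\circ)\,P_1\otimes P_0$ are couplings with different values of $\mathbb Ek$. In that case $\operatorname{osc}(k)>0$.

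Let $J$ be the nonempty open set of $\eta$ at which $\psi(\cdot,\eta)$ takes both signs. At $\eta\in J$, any finite set containing scores of both signs is the support of a law with any prescribed, sufficiently small mean score.

Suppose that $k^\circ\not\equiv0$ for some $\eta_1,\eta_0\in J$ and some finitely supported marginals with mean-zero scores. Give these marginals to all units. Then (1) holds with $\eta^\circ_{i\alpha}=\eta_\alpha$, and Lemma C.1 proves the claim for every $X$. We may therefore assume that $k^\circ\equiv0$ for all such choices.

**Step 1. The score satisfies a linear differential equation.** Evaluate $k^\circ=0$ at a value of $y^{(0)}$ with $\psi_0\ne0$. This shows that $\psi_1'$ is an affine function of $\psi_1$ on the support of $P_1$. That support can include any further point of $\mathcal Y$, so

$$\psi'(y,\eta)=m(\eta)+\lambda(\eta)\psi(y,\eta)\qquad(y\in\mathcal Y,\ \eta\in J).$$

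The functions $m$ and $\lambda$ are smooth, since locally they are determined by two fixed values of $y$. Taking a mean-zero law shows that $m>0$. Differentiation gives

$$\psi''=m'+\lambda m+(\lambda'+\lambda^2)\psi .$$

Write $\lambda_\alpha=\lambda(\eta_\alpha)$, and similarly for $m$. For arbitrary marginals, $k^\circ$ is now a positive multiple of the product of the two centered scores times

$$\Theta=\frac{\lambda_1}{w_1}-\frac{\lambda_0}{w_0}-\frac1{\bar w}\Bigl(\frac{\kappa_1}{w_1}-\frac{\kappa_0}{w_0}\Bigr).$$

For mean-zero scores, we have $\Theta=0$, $w_\alpha=\rho_\alpha m_\alpha$ and $\kappa_\alpha/w_\alpha=m'_\alpha/m_\alpha+\lambda_\alpha$.

**Step 2. Cases (i) and (ii).** If $\lambda\equiv0$ on $J$, then $\Theta=0$ makes $m'/m$ constant. Hence $\psi'=ce^{\nu\eta}$ on an interval, and by analyticity on all of $\mathbb R$. The loss would then be of least squares or Poisson type, which is excluded.

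In case (ii), $\lambda\equiv0$ by definition. In case (i), setting $\eta_1=\eta_0$ gives $\lambda(1/\rho_1-1/\rho_0)=0$, so again $\lambda\equiv0$. These two cases are settled. It remains to treat split $X$ with $\rho_1=1/2$ and $\lambda\neq0$ on some interval $J'\subseteq J$.

**Step 3. Equal arms.** Consider marginals with $\mathbb E\psi_\alpha=s_\alpha x$ for small $x$. Put

$$N_\alpha=\mathbb E\psi_\alpha'=m_\alpha+s_\alpha\lambda_\alpha x,\qquad \dot N_\alpha=\mathbb E\psi''_\alpha=m_\alpha'+\lambda_\alpha m_\alpha+s_\alpha(\lambda_\alpha'+\lambda_\alpha^2)x .$$

The equation $\Theta=0$ becomes

$$(\lambda_1N_0-\lambda_0N_1)(N_1+N_0)=\dot N_1N_0-\dot N_0N_1 .$$

Suppose that this holds for all $\eta_1,\eta_0\in J'$ and all small $x$. We compare coefficients.

- The coefficient of $x$ at $\eta_1=\eta_0$ gives $\lambda'm-\lambda m'=-2\lambda^2m$.
- The coefficient of $x^2$ shows that $\lambda'/\lambda-\lambda$ is constant on $J'$.
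- The constant term, differentiated in $\eta_1$ at $\eta_1=\eta_0$, gives $(m'/m+\lambda)'=2(\lambda'm-\lambda m')/m=-4\lambda^2$.

The first two relations give $m'/m+\lambda=4\lambda+\text{const}$, so the third gives $\lambda'=-\lambda^2$. The second relation then makes $\lambda$ constant, and hence zero. This is a contradiction.

Thus $\Theta\ne0$ for some $(\eta_1,\eta_0,x)$. Give these marginals to a half $A$ with $\sum_{i\in A}H_{ii}\ge(p+1)/2$. Give the other half marginals with the opposite mean scores at the same points. Then (1) holds with $\eta_{i\alpha}^\circ=\eta_\alpha$, and Lemma C.1 completes the proof. ∎

## D Deferred proof of Theorem 6

**Step 1. Plug-in error.** Lemma B.2(a) and clipping give $\|\tilde\eta-\eta^\circ\|=O_P(\sqrt{nh})$. Lemma B.1 also applies to $\tilde G$, and

$$\tilde G-G=\tilde G(W-\tilde W)G,\qquad\tilde v-v=\tilde G(W-\tilde W)v .$$

Hence $\|\tilde v-v\|=O_P(\sqrt{nh})$ and $\|\tilde G-G\|_F=O_P(h\sqrt n)$. The matrix $\tilde G-G$ has rank at most $p+2$, so $\|\tilde G-G\|_*=O_P(nh^{3/2})$. Moreover,

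$$\|\tilde Q-Q\|_*\lesssim h\,\|\tilde v\tilde\kappa-v\kappa\|_1+\|\tilde G-G\|_*=O_P(nh^{3/2}).$$

By (11), evaluation at $\tilde\eta$ changes the coefficients of the $\beta_i$ by $O_P(nh^{3/2})$ in total absolute value. The same holds for the positive and negative parts of the $c_i$.

Since $|c_i|\lesssim h$, the changes in the factors involving $\Lambda$ contribute at most

$$Ch\,\|\tilde\eta-\eta^\circ\|_1/\varepsilon_n=O_P(nh\varepsilon_n).$$

With the true coefficients, inverse probability weighting adds an error $O_P(h\sqrt n)$ by Lemma A.1. Since $n^{-1/2}\lesssim\varepsilon_n$,

$$\hat B^\pm=\frac1n\sum_i\beta_i^\pm+O_P(h\varepsilon_n).\tag{12}$$

**Step 2. Coverage.** Let $\bar\sigma^2=n^{-1}\sum_l\rho_\alpha v_l^2\psi_l^2$. The bounds of Step 1 and Lemma A.1 give $\hat\sigma^2=\bar\sigma^2+o_P(1)$. Also $\bar\sigma^2\asymp1$, because $|\psi_l|\ge\mu(-K)$ and $\|v\|^2\asymp n$. The identity

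$$\rho_1x_1^2+\rho_0x_0^2-\rho_1\rho_0(x_1-x_0)^2=(\rho_1x_1+\rho_0x_0)^2$$

shows that $\bar\sigma\ge\sigma_n$, with $\sigma_n$ computed from the realized $g_i$.

Condition on the table, and note that the $g_i$ are bounded. Every sequence of tables has a subsequence on which $\sigma_n$ converges. If the limit is zero, then $\sqrt nL=o_P(1)$, and otherwise Hájek's theorem applies. Therefore, for any term of order $o_P(1)$,

$$P\bigl(\sqrt n|L|+o_P(1)\le z\hat\sigma\bigr)\ge1-\theta-o(1).$$

Combine this with (6), (12) and $\beta_i^-\le\beta_i\le\beta_i^+$. The margin $h\sqrt{\varepsilon_n}$ in $r_n$ absorbs the $O_P(h\varepsilon_n)$ errors with probability tending to one. This proves coverage. The length bound follows from $|\beta_i^\pm|\lesssim h$.

**Step 3. Length under a correct model.** We have $\beta_i^+-\beta_i^-=|c_i|(\overline u_i-\underline u_i)$. If $\pi_l=\mu(\eta_l^\circ)$, then $\pi_{i0}-\pi_{i1}$ has the sign of $\eta^\circ_{i0}-\eta^\circ_{i1}$, and $\pi_{i1}+\pi_{i0}-1$ has the sign of $\eta_{i1}^\circ+\eta_{i0}^\circ$. Since $\mu$ is Lipschitz,

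$$\mathbb E\overline u_i=\min(\pi_{i1},\pi_{i0})+O(\varepsilon_n),\qquad\mathbb E\underline u_i=\max(0,\pi_{i1}+\pi_{i0}-1)+O(\varepsilon_n).$$

By (5), independence of the units and (12), it follows that $\hat B^+-\hat B^-=\Gamma_n+o_P(h)$. Adding $2r_n$ gives part (b). ∎
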